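# Functional ANOVA modeling by partial likelihood under arbitrary censoring and unlimited follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log relative risk function of possibly time-dependent covariates is estimated by maximizing the partial likelihood over a linear space of dimension $N_n$. Huang, Kooperberg, Stone and Truong (2000) obtained its rate of convergence assuming that a positive fraction of the subjects remains at risk until a fixed closing date, and that the hazard and covariate densities are bounded above and below. Here these assumptions are replaced by bounded hazard ratios alone. In the natural information norm the squared error is of order $\rho_n^2+N_n/D_n$, where $\rho_n$ is the approximation error and $D_n$ is the expected number of observed failures. The restrictions on the growth of the space are also weakened. For spline ANOVA models of order $d$, under an averaged density condition, all components converge in $L_2$ at rate $D_n^{-p/(2p+d)}$ for every smoothness $p>0$.

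*Key words and phrases.* Convergence rates, Cox model, rare events, small risk sets, splines.

## 1. Introduction

Cox's (1972) regression model is normally fitted to all observed failures, however few subjects are left when the last ones occur. When the covariate effects may be nonlinear, the same fit can be made over a large linear space, such as a spline space built from main effects and low-order interactions. This paper studies that estimate as it is actually computed, with no penalty, no bound on its values and no truncation of the time axis.

Let $T$ be a survival time and $C$ a censoring time, conditionally independent given an external covariate process $\mathbf X$. One observes $Y=\min(T,C)$, $\delta=\operatorname{ind}(T\le C)$ and $\mathbf X$. The proportional hazards model states that $\lambda(t\mid\mathbf X)=\lambda_0(t)\exp\alpha(\mathbf X(t))$. A functional ANOVA model writes $\alpha$ as a sum of functions of a few covariates each. Neither model need be correct, and the target is the best approximation $\alpha^*$ of the chosen form.

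Huang, Kooperberg, Stone and Truong (2000), cited below as HKST, proved that the maximum partial likelihood estimate has squared error $O_P(\rho_n^2+N_n/n)$. They assumed the following.

- (H1) Follow-up ends at a fixed time $\tau$, and $P(C=\tau\mid\mathbf X)$ is bounded below.
- (H2) The densities of $\mathbf X(t)$ are bounded above and below.
- (H3) The log-hazard is bounded.

They also assumed that

$$A_n\rho_n\to0,\qquad A_n^2\max(N_n,\log n)/n\to0,\tag{1}$$

where $A_n$ compares the supremum and $L_2$ norms on the estimation space. Assumptions (H1)–(H3) force every risk set, and the number of failures, to be proportional to $n$. They exclude uncensored data, uniform or exponential censoring, Weibull baseline hazards other than the exponential, and rare events.

Theorem 1 below dispenses with (H1)–(H3). Under proportional hazards with bounded $\alpha$, it places no restriction on the censoring distribution, the baseline hazard or the law of the covariates. These enter only through the norm and the constants that describe the estimation space. The theorem also replaces $n$ by the expected number of failures $D_n$ and offers an alternative to (1). For splines, the alternative allows $N_n=o(D_n/\log^2n)$ and every $p>0$, whereas (1) requires $N_n=o(\sqrt n)$ and $p>d/2$. Theorems 2 and 3 of HKST are special cases of our results.

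Unlimited follow-up was treated for a fixed number of bounded covariates by Andersen and Gill (1982), and for the lasso by Huang, Sun, Ying, Yu and Zhang (2013). Both use the martingale structure of a correctly specified linear model. The nonparametric results known to us keep a condition like (H1); see Huang (1999) for additive splines, and Zhong, Mueller and Wang (2022) and Ghosal, Meng and Li (2026) for bounded neural networks. Conditions like (1) remain in the general theories of Huang (2001) and Huang and Su (2021). For least squares, Huang (2003), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015) allow nearly linear dimension, and we take from them the use of a Lebesgue constant. For nonlinear losses, Cattaneo, Feng and Shigida (2024) allow nearly linear dimension for disconnected piecewise polynomials, but need $N_n^2/n\to0$, up to logarithms, for splines. Lin, Su, Mou, Ding and Wainwright (2024) study the bias behind this quadratic barrier.

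Small risk sets create the main obstacles. One subject can have total weight of order $\log n$ in the score, and the covariate distribution in a late risk set can be nearly singular. Moreover, without (1) an $L_2$ bound does not keep the fitted values bounded. We follow a path from a good approximation of $\alpha^*$ to the estimate, and show that the fitted values concentrate all along it. Leave-one-out analysis of M-estimates is familiar from El Karoui, Bean, Bickel, Lim and Yu (2013), and continuation arguments from random matrix theory [Erdős, Schlein and Yau (2009)].

Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. Theorem 1 is proved in Section 5, and Theorems 2 and 3 in Section 6. Three auxiliary proofs are in the Appendix.

## 2. Main results

### 2.1. Theoretical set-up

The process $\mathbf X$ is jointly measurable, with values in a measurable space $\mathscr X$. The data $O_i=(Y_i,\delta_i,\mathbf X_i)$, $1\le i\le n$, are a random sample from a distribution that may depend on $n$. The constant $M$ does not depend on $n$. The symbols $\lesssim$ and $\asymp$ denote inequality and equivalence up to factors that do not depend on $n$.

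**CONDITION 1.** *There is a function $\lambda_0\ge0$ such that $e^{-M}\lambda_0(t)\le\lambda(t\mid\mathbf X)\le e^M\lambda_0(t)$ whenever $P(Y\ge t)>0$.*

This holds in every proportional hazards model with $|\alpha|\le M$, and also under (H1) and (H3).

Put $Z(t)=\operatorname{ind}(Y\ge t)$, $S(t)=EZ(t)$, $\pi=P(\delta=1)>0$ and $D_n=n\pi$. Let $\nu$ be the law of $Y$ given $\delta=1$, let $Q_t$ be the law of $\mathbf X(t)$ given $Y\ge t$, and set $\mu(dt,dx)=\nu(dt)Q_t(dx)$. We write $Q_tf$ and $\mu F$ for integrals.

The risk set $R_j=\{i:Y_i\ge Y_j\}$ has $r_j$ members. For a function $F$ of $(t,x)$, or of $x$ alone, write $F_{ij}=F(Y_j,\mathbf X_i(Y_j))$. Up to normalization, the partial log-likelihood and its population version are

$$\ell(h)=\frac1{D_n}\sum_j\delta_j\Big(h_{jj}-\log\sum_{i\in R_j}e^{h_{ij}}\Big),\qquad \Lambda(h)=E(h_{11}\mid\delta_1=1)-\int\log Q_te^h\,d\nu .$$

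Let the model space $\mathbb H_0$ be a linear space of functions on $\mathscr X$ containing the constants. As in HKST, the target is assumed bounded: $\alpha^*$ maximizes $\Lambda$ over the bounded members of $\mathbb H_0$, and $\|\alpha^*\|_\infty\le M$. If the proportional hazards model holds with bounded $\alpha\in\mathbb H_0$, then $\alpha$ is such a maximizer.

We use the inner products and ancillary seminorm of HKST, with the factor $\pi$ removed:

$$\langle f,g\rangle=\mu(fg),\qquad \langle f,g\rangle_n=\frac1{D_n}\sum_j\frac{\delta_j}{r_j}\sum_{i\in R_j}f_{ij}g_{ij},\qquad \|f\|_0^2=\int\operatorname{var}_{Q_t}(f)\,d\nu .$$

The first two give $\|\cdot\|$ and $\|\cdot\|_n$. The third is equivalent to the quadratic form $-\Lambda''(\alpha^*)$. We normalize $\alpha^*$ by $\langle\alpha^*,1\rangle=0$.

### 2.2. Maximum partial likelihood estimation

Let $\mathbb G_0\subset\mathbb H_0$ be a linear space of bounded functions that contains the constants and has dimension $N_n\ge2$. The estimate $\hat\alpha_n$ maximizes $\ell$ over $\{g\in\mathbb G_0:\langle g,1\rangle_n=0\}$. With $\operatorname{osc}g=\sup g-\inf g$, set

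$$\rho_n=\inf_{g\in\mathbb G_0}\|g-\alpha^*\|_\infty,\qquad A_n=\sup\{\operatorname{osc}g/\|g\|_0:\ g\in\mathbb G_0\text{ nonconstant}\}.$$

We also need a Lebesgue constant. Take functions $b(t,x)$ and $\omega(t,x)$ with $|b|\le1$ and $|\log\omega|\le2M+1$. Let $g(x)+c(t)$ be the least squares fit to $b$ in $L_2(\omega\,d\mu)$, where $g\in\mathbb G_0$ and $c$ is unrestricted. Define $B_n$ as the supremum of $\operatorname{osc}g$ over all such $b$ and $\omega$. Since $\|g\|_0\lesssim1$, we always have $2\le B_n\lesssim A_n$.

Finally, put $H_n=1$ if $S\ge1/M$ holds $\nu$-almost everywhere, and $H_n=\log n$ otherwise. Set

$$\varepsilon_n=A_n^2H_n(\log n)/D_n .$$

**THEOREM 1.** *Suppose Condition 1 holds, $\varepsilon_n\to0$, and either*

$$\text{(a)}\ \ A_n^2(\rho_n^2+N_n/D_n)\to0\qquad\text{or}\qquad\text{(b)}\ \ B_n(\rho_n+\varepsilon_n)\to0 .$$

*Then $\hat\alpha_n$ exists and is unique with probability tending to one, and*

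$$\|\hat\alpha_n-\alpha^*\|_0^2=O_P(\rho_n^2+N_n/D_n).$$

*Under* (b), *the oscillation of $\hat\alpha_n-\alpha^*$ over any nonrandom set of $n^{O(1)}$ points is $O_P(\varepsilon_n^{1/2}+B_n(\rho_n+\varepsilon_n))$.*

REMARKS.

1. Under (H1)–(H3) we have $H_n=1$ and $D_n\asymp n$, and $A_n$ is equivalent to the constant used by HKST. So (1) is the same as $\varepsilon_n\to0$ together with (a).
2. If $B_n$ is bounded, the theorem needs only $\rho_n\to0$ and $\varepsilon_n\to0$.
3. For any space with $A_n^2\lesssim N_n$, it suffices that $N_n\rho_n^2\to0$ and $N_n^{3/2}\log^2n=o(D_n)$.

### 2.3. Functional ANOVA models

Now let $\mathscr X$ be a compact Euclidean set, with Lebesgue measure scaled to have mass one. To pass to the $L_2$ norm we need density bounds, but only on average over the failure times.

**CONDITION 2.** *$Q_t$ has a density $q(t,\cdot)$, with $\int\sup_xq(t,x)\,d\nu\le M$ and $\int\inf_xq(t,x)\,d\nu\ge1/M$.*

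The supremum and infimum are essential ones. Condition 2 follows from (H1)–(H3), and Section 3 verifies it much more generally. It immediately gives

$$\|h\|\asymp\|h\|_{L_2},\qquad\|h\|_0\asymp\inf_c\|h-c\|_{L_2}.\tag{2}$$

For an ANOVA model, let $\mathscr X=\mathscr X_1\times\dots\times\mathscr X_L$ with $L$ fixed. Let $\mathscr S_0$ be a family of subsets of $\{1,\dots,L\}$ that is closed under taking subsets, and put $\mathscr S=\mathscr S_0\setminus\{\varnothing\}$. Let $\mathbb H_s$ consist of the square-integrable functions of $x_s=(x_l)_{l\in s}$. Let $\mathbb G_s$ be the tensor product of spaces $\mathbb G_l$, $l\in s$, of bounded functions of $x_l$, each containing the constants. Take $\mathbb H_0=\sum_{s\in\mathscr S_0}\mathbb H_s$ and $\mathbb G_0=\sum_{s\in\mathscr S_0}\mathbb G_s$.

Write $\alpha^*=\sum_{s\in\mathscr S}\alpha_s^*$, where $\alpha_s^*\in\mathbb H_s$ is $\langle\cdot,\cdot\rangle$-orthogonal to $\mathbb H_r$ for every $r\subsetneq s$. Define the components $\hat\alpha_s\in\mathbb G_s$ in the same way, using $\langle\cdot,\cdot\rangle_n$ and the spaces $\mathbb G_r$. Put $\bar\rho_n=\sum_{s\in\mathscr S}\inf_{g\in\mathbb G_s}\|g-\alpha_s^*\|_\infty$.

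**THEOREM 2.** *Suppose the assumptions of Theorem 1 and Condition 2 hold. Then $\|\hat\alpha_n-\alpha^*\|^2$ and $\|\hat\alpha_n-\alpha^*\|_n^2$ are $O_P(\rho_n^2+N_n/D_n)$. In an ANOVA model with $\|\alpha_s^*\|_\infty\le M$ for all $s$,*

$$\|\hat\alpha_s-\alpha_s^*\|^2+\|\hat\alpha_s-\alpha_s^*\|_n^2=O_P(\bar\rho_n^2+N_n/D_n),\qquad s\in\mathscr S .$$

### 2.4. Application to spline estimation

Let $\mathscr X=[0,1]^L$ and $d=\max_{s\in\mathscr S}\#(s)$. Suppose the components $\alpha_s^*$ lie in a fixed Hölder ball of order $p>0$. Let each $\mathbb G_l$ consist of the splines of fixed degree $m\ge p-1$ with $J=J_n$ knots, where the ratio of the largest to the smallest knot interval is bounded.

**THEOREM 3.** *Suppose Conditions 1 and 2 hold, $J\to\infty$ and $J^dH_n\log n=o(D_n)$. Then $\hat\alpha_n$ exists and is unique with probability tending to one, and*

$$\|\hat\alpha_n-\alpha^*\|_{L_2}^2+\sum_{s\in\mathscr S}\|\hat\alpha_s-\alpha_s^*\|_{L_2}^2=O_P\Big(J^{-2p}+\frac{J^d}{D_n}\Big),$$

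$$\|\hat\alpha_n-\alpha^*\|_\infty^2=O_P\Big(J^{-2p}+\frac{J^dH_n\log n}{D_n}\Big).$$

If $D_n$ grows at least like a positive power of $n$, the choice $J\asymp D_n^{1/(2p+d)}$ is allowed for every $p>0$. The squared $L_2$ error is then $O_P(D_n^{-2p/(2p+d)})$. This is the optimal rate of Stone (1982), with the number of failures in place of the sample size.

## 3. Examples

Condition 2 requires little of the censoring mechanism.

**PROPOSITION 1.** *Suppose Condition 1 holds and the densities of $\mathbf X(t)$ are bounded above and below, uniformly in $t$ and $n$. Then Condition 2 holds, with a larger $M$, in each of these cases:*

(i) *$P(C\ge t_0\mid\mathbf X)\gtrsim1$ and $P(T\le t_0)\gtrsim1$ for some $t_0$;*

(ii) *$C$ is independent of $\mathbf X$.*

PROOF. Let $z=\int_0^t\lambda_0$, taking $\lambda_0=0$ where $S=0$. Let $G^+(t)$ and $G^-(t)$ be the essential supremum and infimum of $P(C\ge t\mid\mathbf X)$. Since $\pi\,d\nu\asymp S\,dz$,

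$$\pi\int\sup_xq\,d\nu\lesssim\int G^+\exp(-e^{-M}z)\,dz,\qquad\pi\int\inf_xq\,d\nu\gtrsim\int G^-\exp(-e^Mz)\,dz .$$

In case (i), both right sides are of order one. In case (ii), $G^+=G^-$ is nonincreasing in $z$ (extend it by zero), so rescaling $z$ shows that the first right side is at most $e^{2M}$ times the second. Since $\inf_xq\le1\le\sup_xq$, the claim follows. □

For instance, let $X$ be uniform on $[0,1]$ with hazard $e^X$ and no censoring. The last risk set has one member, and $q(t,x)\propto\exp(-te^x)$ tends to a point mass. Theorem 3 applies. It also applies if the study closes at time $n^{-1/2}$, so that $D_n\asymp\sqrt n$.

The assumption $\varepsilon_n\to0$ cannot be weakened to $\varepsilon_n=O(1)$. Take uniform $X$, unit hazard, $C=\log2$, and step functions on $N_n=\lceil n/\log n\rceil$ equal cells. Then $H_n=1$, $\rho_n=0$ and $\varepsilon_n\asymp1$. The number of cells without a failure has mean $N_n(1-1/(2N_n))^n\to\infty$, and its variance is at most its mean. So such a cell exists with probability tending to one. Lowering the fit on that cell never decreases $\ell$, and there is no unique maximizer.

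## 4. Discussion

Risk sets that shrink to a single subject cost nothing in the $L_2$ rate. They cost one factor $\log n$ in the admissible dimension and in the squared uniform bound, and we do not know whether that factor is needed. We do not claim that (a) or (b) is necessary. Under misspecification, boundedness of $\alpha^*$ remains an assumption, as it is in HKST. The spaces are nonrandom, so stepwise knot selection is not covered.

## 5. Rates of convergence

This section proves Theorem 1. We drop the subscript $n$ and take $n$ large, so that $\rho\le1/8$. Choose $g^*\in\mathbb G_0$ with $\|g^*-\alpha^*\|_\infty=\rho$.

Fix $x_0\in\mathscr X$ and give $\mathbb V=\{g\in\mathbb G_0:g(x_0)=0\}$ the Euclidean norm $\|\cdot\|_0$, with dual norm $|\cdot|_*$. On $\mathbb V$ we have $\|f\|_\infty\le\operatorname{osc}f\le A\|f\|_0$. Write $\tilde f(t,x)=f(x)-Q_tf$. If $\phi$ is the vector formed by an orthonormal basis of $\mathbb V$, then $|\tilde\phi|\le A$. Hence $N-1=\mu|\tilde\phi|^2\le A^2=o(D)$, and $D\le n$.

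Let $p_{ij}(h)\propto e^{h_{ij}}$ be probability weights on $R_j$. The score is

$$\Psi(h)f=\frac1D\sum_j\delta_j\Big(f_{jj}-\sum_{i\in R_j}p_{ij}(h)f_{ij}\Big).$$

The negative Hessian $\mathscr I(h)(f,f)$ is $D^{-1}$ times the sum, over failures, of the variance of $f$ under these weights.

For $0\le\theta\le1$, consider the concave function

$$\ell_\theta(v)=\ell(g^*+v)-(1-\theta)\Psi(g^*)v,\qquad v\in\mathbb V,$$

with gradient $\Psi_\theta(v)$. We say that $v_\theta$ *exists* if $\ell_\theta$ has a unique maximizer $v_\theta$. The path starts at $v_0=0$, and $g^*+v_1$ equals $\hat\alpha$ up to a constant. All bounds below are uniform in $\theta$.

### 5.1. Preliminary lemmas

For $\|h\|_\infty\le M+1$, put

$$W^h(t)=\frac{Z(t)e^{h(\mathbf X(t))}}{E[Z(t)e^{h(\mathbf X(t))}]}\asymp\frac{Z(t)}{S(t)},\qquad Q_t^hf=E[W^h(t)f(\mathbf X(t))].$$

Probability measures whose density ratio is bounded above and below have comparable variances and comparable mean absolute deviations. We use this fact without further comment. Lemmas 1, 3 and 7 are proved in the Appendix.

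**LEMMA 1.** (i) $\int\min\{1,(nS)^{-1}\}\,d\nu\lesssim H/D$.

(ii) *For bounded $F(t,x)$,*

$$E(F_{11}^2\mid\delta_1=1)+\pi E\Big(\int\frac{Z(t)}{S(t)}|F(t,\mathbf X(t))|\,d\nu\Big)^2\lesssim\mu F^2 .$$

**LEMMA 2.** *Let $h$ and $F$ be nonrandom, with $\|h\|_\infty\le M+1$, $F$ bounded and vector valued, and $Q_t^hF(t,\cdot)=0$. Then*

$$E\Big|\frac1D\sum_j\delta_j\sum_{i\in R_j}p_{ij}(h)F_{ij}\Big|\lesssim\Big(\frac{\mu|F|^2}D\Big)^{1/2}+\frac{\|F\|_\infty H}D .$$

PROOF. By Lemma 1(i), failures with $nS(Y_j)<1$ contribute $O(\|F\|_\infty H/D)$. For any other failure, put $t=Y_j$ and

$$w=\frac1n\sum_iW_i^h(t),\qquad a=\frac1n\sum_iW_i^h(t)F_{ij}.$$

Given $O_j$, the terms with $i\ne j$ are independent. Writing $E_j$ for this conditional expectation and $S=S(t)$,

$$E_j(w-1)^2\lesssim\frac1{nS},\qquad E_j|a|^2\lesssim\frac{Q_t|F|^2}{nS}+\frac{\|F\|_\infty^2}{(nS)^2},\qquad|E_ja|\lesssim\frac{\|F\|_\infty}{nS}.\tag{3}$$

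The weighted average is $a/w$. Treating $w\ge1/2$ and $w<1/2$ separately gives

$$|a/w-a|\le2|a||1-w|+2\|F\|_\infty(1-w)^2.$$

By (3) and Lemma 1(i), we may therefore replace $a/w$ by $a$ and drop its term $i=j$, at total cost $O(\|F\|_\infty H/D)$.

What remains is $(nD)^{-1}\sum_{i\ne j}\xi_{ij}$, where $\xi_{ij}=\delta_j\operatorname{ind}(nS(Y_j)\ge1)W_i^h(Y_j)F_{ij}$. Since $E(\xi_{ij}\mid O_j)=0$, the terms $\xi_{ij}$ and $\xi_{i'j'}$ are uncorrelated unless $i=i'$ or $(i,j)=(j',i')$. Hence

$$E\Big|\sum_{i\ne j}\xi_{ij}\Big|^2\le n^3E|E(\xi_{12}\mid O_1)|^2+2n^2E|\xi_{12}|^2\lesssim n^3\pi\,\mu|F|^2 .$$

Here the first term is bounded by Lemma 1(ii), and the second by using $W^h\lesssim n$. □

Apply this with $h=\alpha^*$ and $F=\phi-Q_t^h\phi$. The independent vectors $\delta_jF_{jj}$ are centered because $\Lambda'(\alpha^*)=0$ on $\mathbb G_0$, and Lemma 1(ii) bounds their variance. Since $\mu|F|^2\lesssim N$ and $A^2H^2\le D$,

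$$E|\Psi(\alpha^*)|_*\lesssim(N/D)^{1/2}.\tag{4}$$

We next compare neighboring samples. Given a pair $(\mathbf O,\mathbf O')$ of samples of size $n$, let $\mathbf O^I$ be $\mathbf O$ with $O_i$ replaced by $O_i'$ for $i\in I$. Only sets with $\#(I)\le2$ are used. The *points of the pair* are the covariate values of any of the $2n$ subjects at any failure time of either sample at which that subject is at risk.

Fix $k=k_n$ with $k/\log n\to\infty$ and $kA^2H/D\to0$. Consider the sums

$$\sum_iZ_i(t)\{f(\mathbf X_i(t))-c\}^2,\qquad\sum_j\delta_j\operatorname{var}_{Q_{Y_j}}(f),\qquad\sum_j\delta_j\tilde f_{jj}^2 .\tag{5}$$

For fixed $f\in\mathbb V$ with $\|f\|_0\le1$, fixed $|c|\le A$ and fixed $t$, their expectations under random sampling are $nS(t)Q_t(f-c)^2$, $D\|f\|_0^2$ and $O(D)$.

Call the pair *regular* if each sum differs from this expectation by at most half the expectation plus $kA^2$. This is required for both samples, all such $f$ and $c$, and all failure times $t$ of either sample. A probability is *negligible* if it is $O(n^{-K})$ for every $K$.

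**LEMMA 3.** *Irregularity has negligible probability for two independent random samples. The same holds when all $2n$ observations are drawn with replacement from a pool of $n^{13}$ independent observations.*

The next two lemmas are deterministic and allow ties.

**LEMMA 4.** *For a regular pair, each sample $\mathbf O^I$ has these properties.*

(i) $\sum_j\delta_j/r_j\lesssim H$.

(ii) *If $|h|\le M+5$ at the points of the pair, then $\mathscr I(h)(f,f)\asymp\|f\|_0^2$ on $\mathbb V$.*

(iii) *If $|v|\le2$ at these points and $A|\Psi_\theta(v)|_*$ is below a small constant, then $v_\theta$ exists and $\|v_\theta-v\|_0\lesssim|\Psi_\theta(v)|_*$.*

(iv) *If $v_\theta$ exists and $|v_\theta|\le3$ at these points, then $\|v_\theta\|_0\lesssim|\Psi(g^*)|_*\le nA/D$.*

PROOF. Each term in (5) is at most $4A^2$. So the regularity bounds survive two replacements or deletions, with $2k$ in place of $k$. Taking $f=0$ and $c=A$ shows that the size $r$ of the risk set at a failure time $t$ satisfies

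$$|r-nS(t)|\le nS(t)/2+2k .\tag{6}$$

If $H=1$, this gives $r_j\gtrsim n$ and hence (i). Otherwise, (i) follows from $\sum_j1/r_j\le\sum_{i\le n}1/i$.

Regularity and (6) give, for $\|f\|_0\le1$ and $|c|\le A$,

$$\tfrac13Q_{Y_j}(f-c)^2-O\Big(\frac{kA^2}{r_j}\Big)\le\frac1{r_j}\sum_{i\in R_j}(f_{ij}-c)^2\le3Q_{Y_j}(f-c)^2+O\Big(\frac{kA^2}{r_j}\Big).\tag{7}$$

Take $\|f\|_0=1$, minimize over $c$, and sum over failures. The errors total $O(kA^2H)=o(D)$. Since $p_{ij}(h)\asymp1/r_j$, the bound on the second sum in (5) yields (ii).

By (ii), $\ell_\theta$ is uniformly strongly concave on the ball of radius $1/A$ about $v$. Together with global concavity, this gives (iii). For (iv), apply the identity $\Psi(g^*)-\Psi(g^*+v_\theta)=\theta\Psi(g^*)$ to $v_\theta$, and use (ii) along the segment. □

**LEMMA 5.** *Let the pair be regular. If $v_\theta$ exists for one of the samples $\mathbf O^I$ and is bounded by 2 at the points of the pair, then it exists for all of them, and any two versions differ by $O(AH/D)$ in $\|\cdot\|_0$. If the hypothesis holds for $\mathbf O$, then $d_i=v_\theta(\mathbf O^{\{i\}})-v_\theta(\mathbf O)$ satisfies*

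$$\sup_x\sum_id_i(x)^2\lesssim A^2H/D .$$

PROOF. Deleting subject $i$ removes its own term from the score. For each other failure $j$ with $i\in R_j$, it changes the weighted mean of $f$ by

$$p_{ij}(h)\,\{f_{ij}-\text{weighted mean of }f\text{ over }R_j\setminus\{i\}\}.\tag{8}$$

By Lemma 4(i), a replacement therefore changes $\Psi(h)$ by $O(AH/D)$ whenever $|h|\le M+5$ at the points of the pair. Lemma 4(iii) now gives the first assertion.

For the second, write $v=v_\theta(\mathbf O)$ and let $\Psi_\theta^i$ be the gradient for $\mathbf O^{\{i\}}$. Put

$$s_i=\Psi_\theta^i(v+d_i)-\Psi_\theta(v+d_i)=\Psi_\theta(v)-\Psi_\theta(v+d_i).\tag{9}$$

Fix $\|f\|_0\le1$, and set $b(t)=Q_t\tilde f^2+A^2k/(k+nS(t))\le2A^2$. The average of $\tilde f^2$ over any nonempty risk set used here at time $t$ is $O(b(t))$. This is trivial if $nS(t)\le8k$, and follows from regularity and (6) otherwise. Also, $\sum_j\delta_jb(Y_j)\lesssim D+kA^2H\lesssim D$ for both samples.

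By (8) and the first form in (9), $D|s_if|$ is at most a constant times

$$\delta_i\{|\tilde f_{ii}|+b(Y_i)^{1/2}\}+\sum_j\frac{\delta_jZ_i(Y_j)}{r_j}\{|\tilde f_{ij}|+b(Y_j)^{1/2}\},$$

plus the same expression with $O_i'$ as subject $i$. In both, $j$ runs over $\mathbf O$. The number $r_j'$ of members of $\mathbf O'$ at risk at $Y_j$ is $O(r_j+k)$ by (6). The Cauchy–Schwarz inequality and Lemma 4(i) give

$$D^2\sum_i(s_if)^2\lesssim D+H\sum_j\delta_j\frac{r_j+r_j'}{r_j}b(Y_j)\lesssim H(D+kA^2H)\lesssim HD.\tag{10}$$

By the second form in (9), $s_if=\mathscr I(g^*+v)(d_i,f)+e_i$. The Taylor remainder $e_i$ involves third central moments under weights comparable to $1/r_j$. Let $\chi$ be the measure that, for each failure $j$, gives mass $1/(Dr_j^3)$ to each triple $(x,x',x'')$ of covariate values from $R_j$ at time $Y_j$. Then

$$|e_i|\lesssim\int|f(x)-f(x')|\,\{d_i(x)-d_i(x'')\}^2\,d\chi .$$

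By Lemma 4(ii), $\int\{g(x)-g(x')\}^2d\chi\lesssim\|g\|_0^2$ on $\mathbb V$. Put $\Gamma=\sup_{|\psi|_*\le1}\sum_i\psi(d_i)^2$, so that $\sum_i\{d_i(x)-d_i(x'')\}^2\le A^2\Gamma$. The Cauchy–Schwarz inequality gives

$$\sum_ie_i^2\lesssim\max_i\|d_i\|_0^2\int\{f(x)-f(x')\}^2\sum_i\{d_i(x)-d_i(x'')\}^2\,d\chi\lesssim\Big(\frac{A^2H}D\Big)^2\Gamma .$$

Every $\psi$ with $|\psi|_*\le1$ equals $\mathscr I(g^*+v)(\cdot,f)$ for some $f$ with $\|f\|_0\lesssim1$. With (10), this shows that $\Gamma\lesssim H/D+(A^2H/D)^2\Gamma$. Hence $\Gamma\lesssim H/D$. Finally, $\sum_id_i(x)^2\le A^2\Gamma$. □

### 5.2. Systematic error

Let $v_\theta^\circ=v_\theta$ if $v_\theta$ exists and has norm at most $n$, and let $v_\theta^\circ=0$ otherwise. In the setting of Lemma 5, Lemma 4(iv) shows that $v_\theta^\circ=v_\theta$ for every $\mathbf O^I$. Put $\bar v_\theta=Ev_\theta^\circ$, computed under random sampling.

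For $\zeta\le1$, let $\Omega_\theta$ be the event that the pair is regular, $v_\theta(\mathbf O)$ exists, and $|v_\theta-\bar v_\theta|\le\zeta$ at the points of the pair.

**LEMMA 6.** *Suppose $\|\bar v_\theta\|_\infty\le1/8$ and, for two independent random samples, $P(\Omega_\theta^c)\le n^{-5}$. Then*

$$\|\bar v_\theta\|_\infty\lesssim B(\rho+\zeta^2+A^2H/D).$$

PROOF. Put $h=g^*+\bar v_\theta$ and $\Delta=v_\theta^\circ-\bar v_\theta$. For nonrandom $f\in\mathbb V$, put $F=f-Q_t^hf$ and $u=\operatorname{osc}f$. We first show that

$$|E\Psi(h+\Delta)f-\Lambda'(h)f|\lesssim(\zeta^2+A^2H/D)\,\mu|\tilde f|+uH/D.\tag{11}$$

By symmetry, the left side equals $|E(\bar F\mid\delta_1=1)|$, where $\bar F=\sum_ip_{i1}(h+\Delta)F_{i1}$. Since $|\bar F|\le u$, Lemma 1(i) lets us restrict attention to $t=Y_1$ with $nS(t)\ge1$. Define $w$ and $a$ as in Lemma 2, and put

$$a'=\frac1n\sum_iW_i^h(t)F_{i1}\Delta_{i1},\qquad\bar a=\frac1n\sum_iW_i^h(t)|F_{i1}|,\qquad w'=\frac1n\sum_iW_i^h(t)e^{\Delta_{i1}} .$$

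On $\Omega_\theta$ we have $\bar Fw'=a+a'+O(\zeta^2\bar a)$, $|w'-w|\le2\zeta w$ and $|\bar F|\lesssim(|a|+\zeta\bar a)/w$.

If $w\ge1/2$, then $\bar a\le uw$ gives $\zeta\bar a|1-w|/w\le\zeta^2\bar a+2u(1-w)^2$. If $w<1/2$, then $|\bar F||1-w|\le2u(1-w)^2$. Writing $\bar F=\bar Fw'+\bar F(1-w')$, we get in both cases

$$|\bar F-a-a'|\lesssim\zeta^2\bar a+\zeta|a|+|a||1-w|+u(1-w)^2 .\tag{12}$$

Now $E_1\bar a\lesssim Q_t|\tilde f|+u/(nS)$ and $Q_tF^2\lesssim uQ_t|\tilde f|$. By (3) and the inequality $2xy\le x^2+y^2$, the right side of (12) has conditional expectation $O(\zeta^2Q_t|\tilde f|+u/(nS))$. Also, $|E_1a|\lesssim u/(nS)$.

Form $a''$ from $a'$ by dropping the term $i=1$ and, in term $i$, computing $\Delta$ from $\mathbf O^{\{1,i\}}$. That version of $\Delta$ is centered and independent of $(O_1,O_i)$, so $E_1a''=0$. On $\Omega_\theta$, Lemma 5 gives

$$|a'-a''|\lesssim(A^2H/D)\,\bar a+u/(nS).$$

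Off $\Omega_\theta$, use $|\bar F|+|a|+|a''|\lesssim n^3u$ and $P(\Omega_\theta^c\mid\delta_1=1)\le n^{-4}/D$. Integrating over $t$ and applying Lemma 1(i) proves (11).

The same argument proves (11) with $(h,\Delta)$ replaced by $(g^*,0)$. Moreover,

$$|\Lambda'(g^*)f|=\Big|\int(Q_t^{\alpha^*}-Q_t^{g^*})\tilde f\,d\nu\Big|\lesssim\rho\,\mu|\tilde f|.$$

The quantity $\Psi_\theta(v_\theta^\circ)f$ vanishes on $\Omega_\theta$ and is always bounded by $2nu/D$. Taking its expectation therefore yields

$$|\Lambda'(h)f|\lesssim(\rho+\zeta^2+A^2H/D)\,\mu|\tilde f|+uH/D.\tag{13}$$

It remains to invert (13). Write $dQ_t^h/dQ_t^{\alpha^*}=e^z$, where $z=h-\alpha^*-c(t)$ and $|z|\le1/2$. Put

$$\omega=\frac{e^z-1}z\,\frac{dQ_t^{\alpha^*}}{dQ_t},\qquad f^\omega=f-\frac{Q_t(\omega f)}{Q_t\omega},$$

reading the first fraction as 1 at $z=0$. Then $|\log\omega|\le2M+1$ and $Q_t(\omega z)=0$. Consequently,

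$$-\Lambda'(h)f=\mu(\omega zf)=\mu\{\omega(h-\alpha^*)f^\omega\}=\mu(\omega\bar v_\theta f^\omega)+O(\rho\,\mu|\tilde f|).\tag{14}$$

Given $x$, choose $f\in\mathbb V$ such that $\mu(\omega gf^\omega)=g(x)$ for all $g\in\mathbb V$. Then $\|f\|_0\lesssim A$, so $u\lesssim A^2$. The least squares fit to $b=\operatorname{sign}f^\omega$ in the definition of $B$ satisfies $g(x)-g(x_0)=\mu(\omega|f^\omega|)$. Hence $\mu|\tilde f|\lesssim B$. Now (13) and (14) give the stated bound for $|\bar v_\theta(x)|$. □

### 5.3. Random error

We use a form of the exponential Efron–Stein inequality that tolerates an exceptional event.

**LEMMA 7.** *Let $G$ be a bounded function of $n$ independent variables, and let $G^i$ be its value after the $i$th variable is replaced by an independent copy. Put $V=\sum_i(G-G^i)_+^2$. If $y\ge4$, $P(G\le a)\ge1/2$ and $P(V>\sigma^2)\le e^{-2y^2}/n$, then $P(G\ge a+\sigma y)\le e^{-y^2/32}$.*

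**LEMMA 8.** *Assume* (b), *and let $\mathscr X_n$ be a nonrandom set of $n^{O(1)}$ points. There is $\zeta\asymp\varepsilon^{1/2}$ such that $\|\bar v_1\|_\infty\lesssim B(\rho+\varepsilon)$ and, with probability at least $1-n^{-5}$ under random sampling, $\Omega_1$ holds and $|v_1-\bar v_1|\le\zeta$ on $\mathscr X_n$.*

PROOF. Draw the pair from the pool of Lemma 3. Let $P^*$ and $E^*$ denote probability and expectation given the pool. Let $\mathscr P$ consist of $\mathscr X_n$ and all covariate values of pool members at the pool's failure times. Given the pool, the draws are independent and $\mathscr P$ is a fixed set of $n^{O(1)}$ points that contains the points of the pair.

Some pool member is drawn twice with probability at most $2n^{-11}$. Given that this does not happen, $\mathbf O$ and $\mathbf O'$ are independent random samples. Hence, with $\langle\cdot,\cdot\rangle_0$ the inner product of $\mathbb V$,

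$$E\|E^*v_\theta^\circ-\bar v_\theta\|_0^2=E\langle v_\theta^\circ(\mathbf O)-\bar v_\theta,\ v_\theta^\circ(\mathbf O')-\bar v_\theta\rangle_0\le8n^{-9}.$$

Call a pool *good* if $P^*(\text{irregular})\le P(\text{irregular})^{1/2}$ and $\|E^*v_\theta^\circ-\bar v_\theta\|_0\le1/n$ for $\theta=0,1/n,\dots,1$. By Markov's inequality, a pool is good with probability $1-O(n^{-6})$.

Put $U_\theta=\max_{\mathscr P}|v_\theta|$, with $U_\theta=\infty$ if $v_\theta$ does not exist. We prove by induction along this grid that

$$\|\bar v_\theta\|_\infty\le1/8,\qquad P^*(U_\theta\le1/2)\ge1/2\quad\text{for every good pool}.\tag{15}$$

This holds at $\theta=0$. Assume it at $\theta$, and let $\sigma^2\asymp A^2H/D$ be the bound in Lemma 5. Note that $\sigma^2\log n\asymp\varepsilon\to0$ and $\sigma^2\gtrsim1/n$.

*Step 1.* Fix a good pool, let $G=\min(U_\theta,1)$, and suppose the pair is regular. If $U_\theta(\mathbf O)\le2$, then $(G-G^i)_+\le|d_i(x)|$, where $x$ attains the maximum in $U_\theta(\mathbf O)$. Thus $V\le\sigma^2$.

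If $U_\theta(\mathbf O)>2$, then $V=0$. Indeed, if some $U_\theta(\mathbf O^{\{i\}})$ were less than 1, Lemma 5 would give $U_\theta(\mathbf O)\le1+O(A^2H/D)<2$.

Lemma 7, with $a=1/2$ and $y$ a large multiple of $\sqrt{\log n}$, now shows that $P^*(U_\theta\ge1)\le n^{-K}$. Here $K$ is any fixed number, and $n$ exceeds a threshold that does not depend on $\theta$ or the pool.

*Step 2.* Let $G=\pm v_\theta^\circ(x)$ with $x\in\mathscr P$. Then $V\le\sigma^2$ on regular pairs with $U_\theta<1$, and $V\le4n^4$ always. For large $K$, the Efron–Stein inequality bounds the conditional variance of $G$ by $2\sigma^2$. So Lemma 7 applies with $a=E^*G+2\sigma$.

Choose $y\asymp\sqrt{\log n}$ so that $2\#(\mathscr P)e^{-y^2/32}\le n^{-6}$. Then choose $K$ large enough for the hypothesis of Lemma 7. Since $|E^*v_\theta^\circ(x)-\bar v_\theta(x)|\le A/n$, there is $\zeta\asymp\varepsilon^{1/2}$, not depending on $\theta$, such that

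$$P^*\Big(\text{the pair is regular, }v_\theta\text{ exists, }\max_{\mathscr P}|v_\theta-\bar v_\theta|\le\zeta\Big)\ge1-2n^{-6}.\tag{16}$$

*Step 3.* Average (16) over pools and condition on distinct draws. Under random sampling, with probability at least $1-n^{-5}$, the event $\Omega_\theta$ holds and $|v_\theta-\bar v_\theta|\le\zeta$ on $\mathscr X_n$. Lemma 6 gives $\|\bar v_\theta\|_\infty\lesssim B(\rho+\varepsilon)=o(1)$.

*Step 4.* Let $\theta'=\theta+1/n\le1$. On $\Omega_\theta$, the gradient $\Psi_{\theta'}(v_\theta)=\Psi(g^*)/n$ has norm at most $A/D$. By Lemma 4, $v_{\theta'}$ exists, equals $v_{\theta'}^\circ$, and satisfies $\|v_{\theta'}-v_\theta\|_\infty\lesssim A^2/D$. Therefore

$$\|\bar v_{\theta'}-\bar v_\theta\|_\infty\lesssim A^2/D+An^{-4}=o(1).$$

Together with (16) and Step 3, this proves (15) at $\theta'$. The constants do not accumulate, because each round starts only from (15). Steps 1–3 at $\theta=1$ prove the lemma. □

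PROOF OF THEOREM 1. On a regular pair, Lemma 4(ii) and the Cauchy–Schwarz inequality give $|\Psi(g^*)-\Psi(\alpha^*)|_*\lesssim\rho(\sum_j\delta_j/D)^{1/2}$. By (4),

$$|\Psi(g^*)|_*=O_P\big(\rho+(N/D)^{1/2}\big).$$

Under (a), apply Lemma 4(iii) with $v=0$ and $\theta=1$. Under (b), apply Lemma 8 and Lemma 4(iv). In both cases, with probability tending to one, $v_1$ exists and $\|v_1\|_0\lesssim|\Psi(g^*)|_*$. Up to a constant, $\hat\alpha-\alpha^*=(g^*-\alpha^*)+v_1$, which gives the rate. The oscillation bound follows from Lemma 8. □

## 6. Convergence in functional ANOVA models

### 6.1. Components

PROOF OF THEOREM 2. Every $g\in\mathbb G_0$ satisfies $\|g\|_\infty\le|\mu g|+\operatorname{osc}g\le2A\|g\|$. Sum (7) over failures, and apply (20) of the Appendix to $\sum_j\delta_jQ_{Y_j}g^2$. With probability tending to one, this gives

$$\|g\|_n\asymp\|g\|\quad\text{on }\mathbb G_0.\tag{17}$$

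Let $\varphi$ be the vector formed by a $\|\cdot\|$-orthonormal basis of $\mathbb G_0$, and let $u$ be a nonrandom function with $|u|\le M$. Apply Lemma 2 with $h=0$ and $F=u\varphi-Q_t(u\varphi)$. The remaining part of $\langle u,\varphi\rangle_n$ is $D^{-1}\sum_j\delta_jQ_{Y_j}(u\varphi)$, which has mean $\langle u,\varphi\rangle$ and total variance $O(N/D)$. Hence

$$\sup_{g\in\mathbb G_0,\ \|g\|\le1}|\langle u,g\rangle_n-\langle u,g\rangle|=O_P\big((N/D)^{1/2}\big).\tag{18}$$

By Theorem 1 and (2), $\|\hat\alpha-g^*-c\|=O_P(\rho+\sqrt{N/D})$ for some random constant $c$. Now $\langle\hat\alpha,1\rangle_n=0$, and (17) and (18) give $\langle g^*,1\rangle_n=O_P(\rho+\sqrt{N/D})$. So $c$ has the same order. This proves the first assertion in both norms.

For the components we follow the reasoning of Stone (1994) and Huang (1998). Let $\mathsf E_l$ integrate out $x_l$, and put $P_s=\prod_{l\in s}(1-\mathsf E_l)\prod_{l\notin s}\mathsf E_l$. Let $g=\sum_{s\in\mathscr S_0}g_s$ be an empirical ANOVA decomposition. If $s$ is maximal, then $P_sg=P_sg_s$ and $g_s-P_sg_s\in\sum_{r\subsetneq s}\mathbb G_r$. Orthogonality, (2) and (17) give $\|g_s\|_n\le\|P_sg\|_n\lesssim\|g\|$. Subtracting $g_s$ and repeating shows that every component satisfies $\|g_s\|\lesssim\|g\|$.

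Choose $g_s^*\in\mathbb G_s$ with $\|g_s^*-\alpha_s^*\|_\infty\le\bar\rho$. Let $e_s$ be its empirical projection onto $\sum_{r\subsetneq s}\mathbb G_r$. Since $\langle\alpha_s^*,e_s\rangle=0$,

$$\|e_s\|_n^2=\langle g_s^*-\alpha_s^*,e_s\rangle_n+\langle\alpha_s^*,e_s\rangle_n-\langle\alpha_s^*,e_s\rangle .$$

By (17) and (18), $\|e_s\|=O_P(\bar\rho+\sqrt{N/D})$. The functions $\hat\alpha_s-g_s^*+e_s$ are the empirical components of a member of $\mathbb G_0$ whose norm has this same order. The preceding paragraph and (17) complete the proof. □

### 6.2. Splines

We must show that $B$ is bounded. The first step concerns ordinary weighted projections. It applies the band-matrix argument of Demko (1977) block by block; see Huang (2003) for a single tensor product. The standard facts about B-splines used below are in Schumaker (1981).

**LEMMA 9.** *Let $\Pi$ be the orthogonal projection onto the spline space $\mathbb G_0$ in $L_2(\bar w\,dx)$, where $\bar w\asymp1$. Then $\|\Pi F\|_\infty\lesssim\|F\|_\infty$.*

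PROOF. For $r\subset\{1,\dots,L\}$, put $\|F\|_{(r)}=\sup_{x_r}\|F(x_r,\cdot)\|_{L_2}$. Let $\mathbb K_r=\sum_{s\in\mathscr S_0,\,s\supset r}\mathbb G_{s\setminus r}$, where an empty sum is $\{0\}$. Let $\Pi_r$ be the weighted projection onto $\mathbb G_r\otimes\mathbb K_r\subset\mathbb G_0$.

Expand the members of this space as $\sum_jb_j(x_r)c_j$, with tensor B-splines $b_j$ and $c_j\in\mathbb K_r$. The squared norm of such a sum is comparable to $J^{-\#(r)}\sum_j\|c_j\|_{L_2}^2$. So the Gram operator, multiplied by $J^{\#(r)}$, has spectrum bounded above and away from zero. Its blocks vanish when $|j-j'|_\infty>m$. A Neumann series then shows that the blocks of its inverse decay geometrically in $|j-j'|_\infty$.

Each right side of the scaled normal equations has norm $O(\|F\|_{(r)})$. Since the $b_j$ are nonnegative and sum to one, $\|\Pi_rF\|_{(r)}\lesssim\|F\|_{(r)}$.

Let $g=\Pi F$ and $g^r=\prod_{l\in r}(1-\mathsf E_l)g$. Then $g^r\in\mathbb G_r\otimes\mathbb K_r$, so $g^r=\Pi_r\{F-(g-g^r)\}$. The function $g-g^r$ is a signed sum of the averages $\prod_{l\in a}\mathsf E_lg$ over nonempty $a\subset r$. Such an average has $\|\cdot\|_{(r)}$-norm at most $\|g\|_{(r\setminus a)}$. Hence

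$$\|g\|_{(r)}\lesssim\|F\|_\infty+\max_{r'\subsetneq r}\|g\|_{(r')}.$$

Start from $\|g\|_{(\varnothing)}\lesssim\|F\|_\infty$ and induct up to $r=\{1,\dots,L\}$. □

The second step accounts for the unrestricted function of time in the definition of $B$. We order the failure times by how concentrated their risk-set densities are.

**LEMMA 10.** *Under Condition 2, $B\lesssim1$ for the spline spaces.*

PROOF. Fix $b$ and $\omega$. Write $\omega\,d\mu=\kappa(dt)\,w_t(x)\,dx$ with probability densities $w_t$, and put $w_t(f)=\int fw_t$. Let $\bar w=\int w_t\,d\kappa$ and $\beta(t)=\sup_xw_t(x)$. By Condition 2, $\bar w\asymp1$ and $\int\beta\,d\kappa\lesssim1$. For $z\ge0$, define

$$\mathscr E_z(f,f')=\int ff'\bar w-\int_{\beta\ge z}w_t(f)w_t(f')\,d\kappa .$$

Condition 2 gives $\mathscr E_0(f,f)\gtrsim\|f-\int f\|_{L_2}^2$. Choose a constant $z_0$ with $\kappa(\beta<z_0)\gtrsim1$. On that set, $|w_t(f)-\int f|\le z_0^{1/2}\|f-\int f\|_{L_2}$. Therefore $\mathscr E_z(f,f)\gtrsim\|f\|_{L_2}^2$ for all $z\ge z_0$.

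Let $g+c(t)$ be the least squares fit to $b$, normalized by $\int g=0$. Eliminating $c(t)$ from the normal equations gives

$$|\mathscr E_0(g,f)|\lesssim\|f\|_{L_1},\qquad f\in\mathbb G_0.\tag{19}$$

In particular $\|g\|_{L_2}\lesssim1$. So $y(t)=w_t(g)$ is $O(1)$ wherever $\beta(t)<z_0$.

Now take $t_0$ with $z=\beta(t_0)\in[z_0,\infty)$. Let $h\in\mathbb G_0$ solve $\mathscr E_z(h,f)=w_{t_0}(f)$ for all $f\in\mathbb G_0$. Taking $f=h$ gives $\|h\|_{L_2}\lesssim z^{1/2}$. Since $\kappa(\beta\ge z)\lesssim1/z$, the Cauchy–Schwarz inequality gives

$$\Big|\int hf\bar w\Big|\le\|f\|_\infty\Big(1+\int_{\beta\ge z}|w_t(h)|\,d\kappa\Big)\lesssim\|f\|_\infty .$$

With $f=\Pi(\operatorname{sign}h)$, Lemma 9 yields $\|h\|_{L_1}\lesssim1$. Since

$$y(t_0)=\mathscr E_z(h,g)=\mathscr E_0(g,h)+\int_{\beta<z}y(t)w_t(h)\,d\kappa,$$

there is a constant $K$ such that, whenever $\beta(t_0)<\infty$,

$$|y(t_0)|\le K+K\int_{\beta(t)<\beta(t_0)}|y(t)|\,\beta(t)\,d\kappa(t).$$

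Iterate this inequality, as in Gronwall's lemma. The $j$-fold integral of $\beta\,d\kappa$ over chains with strictly decreasing $\beta$ is at most $(\int\beta\,d\kappa)^j/j!$. As $y$ is bounded for each $n$, the remainder vanishes, and $|y|\le K\exp(K\int\beta\,d\kappa)\lesssim1$ almost everywhere.

By (19), it follows that $|\int gf\bar w|\lesssim\|f\|_{L_1}$ on $\mathbb G_0$. Take $f$ to be the kernel of $\Pi$ at $x$, whose $L_1$ norm is bounded by Lemma 9. This gives $|g(x)|\lesssim1$. □

PROOF OF THEOREM 3. We have $N\lesssim J^d$ and $\rho\le\bar\rho\lesssim J^{-p}$, and $\|g\|_\infty\lesssim J^{d/2}\|g\|_{L_2}$ on each $\mathbb G_s$ [Schumaker (1981), Huang (1998)]. Applying the last inequality to each $P_sg$ and using (2) gives $A^2\lesssim J^d$. Hence $\varepsilon\to0$, and (b) holds by Lemma 10. Theorem 2 and (2) give the $L_2$ bounds.

On each cell of the knot partition, a member of $\mathbb G_0$ is a polynomial of degree at most $m$ in each variable. Its supremum there is bounded by a constant times its maximum over an equally spaced interior grid of $(m+1)^L$ points. These grids contain $n^{O(1)}$ points in all. The last part of Theorem 1 therefore gives $\operatorname{osc}(\hat\alpha-g^*)=O_P(\rho+\varepsilon^{1/2})$. Combined with the $L_2$ bound, this gives the uniform bound. □

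## Appendix

PROOF OF LEMMA 1. The measure $\pi\nu$ is at most the law of $Y$, and $P(S(Y)\le s)\le s$. So the integral in (i) is at most

$$\pi^{-1}\int_0^1\min\{1,(ns)^{-1}\}\,ds=(1+\log n)/D.$$

If $S\ge1/M$ almost everywhere, it is at most $M/n$. This proves (i).

Since $\pi\,d\nu=E[Z(t)\lambda(t\mid\mathbf X)]\,dt$, Condition 1 gives $\pi(Z/S)\,d\nu\asymp Z\lambda\,dt$. Hence

$$E(\delta_1F_{11}^2)=E\int ZF^2\lambda\,dt\asymp\pi\,\mu F^2.$$

Given $(\mathbf X,C)$, the difference $\delta|F(Y,\mathbf X(Y))|-\int Z|F|\lambda\,dt$ is a counting process martingale integral. Its second moment is $E\int ZF^2\lambda\,dt$. Thus $E(\int Z|F|\lambda\,dt)^2\le4E(\delta_1F_{11}^2)$, which is a form of Hardy's inequality. This proves (ii). □

PROOF OF LEMMA 3. We use the matrix Bernstein inequality [Tropp (2012), Theorem 1.4]. Consider independent centered symmetric matrices of order at most $n$, with norms at most $R$, whose expected squares have a sum of norm at most $s^2$. Their sum has norm at least $x$ with probability at most $2n\exp\{-x^2/(2s^2+2Rx/3)\}$.

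Let $\xi_i$ be independent nonnegative definite matrices with norms at most $b$. Put $\Sigma=\sum_iE\xi_i$ and $\Theta=\Sigma+2yb\,\mathrm{Id}$. Apply the inequality to $\Theta^{-1/2}(\xi_i-E\xi_i)\Theta^{-1/2}$, with $R=s^2=1/(2y)$ and $x=1/2$. Except with probability $2ne^{-y/5}$,

$$-\Sigma/2-yb\,\mathrm{Id}\preceq\sum_i\xi_i-\Sigma\preceq\Sigma/2+yb\,\mathrm{Id}.\tag{20}$$

The terms in (5) are quadratic forms in $(f,c/A)$ of norm $O(A^2)$. Take $y$ to be a small multiple of $k$. When $t$ is a subject's failure time, condition on that subject, whose own term and its expectation are $O(A^2)$. A union bound shows that two independent random samples are regular, even with $k/2$ in place of $k$, except with negligible probability.

For draws from the pool, the probability that at least $j=\lceil\log n\rceil$ draws repeat an earlier draw is at most $(4n^{-11})^j$, which is negligible. Replacing the repeats by fresh observations produces two independent random samples. Their failure times include all the original ones, and each sum in (5) changes by at most $4A^2j=o(kA^2)$. □

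PROOF OF LEMMA 7. We may assume $a=0$ and $\sigma=1$. Replace $G$ by $\min(G_+,y)$. This does not increase $V$, and it makes $V\le ny^2$.

The Efron–Stein and modified logarithmic Sobolev inequalities [Boucheron, Lugosi and Massart (2013), Theorems 3.1 and 6.15] give $\operatorname{var}G\le EV$ and, for $s\ge0$,

$$sE(Ge^{sG})-Ee^{sG}\log Ee^{sG}\le s^2E(Ve^{sG}).$$

For $0\le s\le y$,

$$E(Ve^{sG})\le Ee^{sG}+y^2e^{-y^2}\le2Ee^{sG}.$$

So $\operatorname{var}G\le2$, and then $P(G=0)\ge1/2$ gives $EG\le2$. Also, the derivative of $s^{-1}\log Ee^{sG}$ is at most 2 on $(0,y]$. Hence $\log Ee^{sG}\le2s+2s^2$. Markov's inequality with $s=(y-2)/4$ gives

$$P(G\ge y)\le e^{-(y-2)^2/8}\le e^{-y^2/32}.\qquad\square$$

## References

ANDERSEN, P. K. and GILL, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10** 1100–1120.

BELLONI, A., CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics* **186** 345–366.

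BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

CATTANEO, M. D., FENG, Y. and SHIGIDA, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

CHEN, X. and CHRISTENSEN, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* **188** 447–465.

COX, D. R. (1972). Regression models and life tables (with discussion). *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

DEMKO, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

ERDŐS, L., SCHLEIN, B. and YAU, H.-T. (2009). Local semicircle law and complete delocalization for Wigner random matrices. *Comm. Math. Phys.* **287** 641–655.

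GHOSAL, S., MENG, X. and LI, Y. (2026). Beyond consistency: inference for the relative risk functional in deep nonparametric Cox models. arXiv:2603.23835.

HUANG, J. (1999). Efficient estimation of the partly linear additive Cox model. *Ann. Statist.* **27** 1536–1563.

HUANG, J., SUN, T., YING, Z., YU, Y. and ZHANG, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41** 1142–1165.

HUANG, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* **26** 242–272.

HUANG, J. Z. (2001). Concave extended linear modeling: a theoretical synthesis. *Statist. Sinica* **11** 173–197.

HUANG, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31** 1600–1635.

HUANG, J. Z., KOOPERBERG, C., STONE, C. J. and TRUONG, Y. K. (2000). Functional ANOVA modeling for proportional hazards regression. *Ann. Statist.* **28** 961–999.

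HUANG, J. Z. and SU, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. *Ann. Statist.* **49** 3383–3407.

LIN, L., SU, F., MOU, W., DING, P. and WAINWRIGHT, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

SCHUMAKER, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

STONE, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation (with discussion). *Ann. Statist.* **22** 118–184.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

ZHONG, Q., MUELLER, J. and WANG, J.-L. (2022). Deep learning for the partially linear Cox model. *Ann. Statist.* **50** 1348–1375.
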